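# Performance prediction is a bet against the model, and why this shortens the suboptimality bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A performance predictor tries to tell when a model is right. Zhang and Hardt (2026) proved that its log-loss advantage over the model's own confidence is at most the model's suboptimality plus the value of the added parameters. They also derived a companion bound for routing. We give shorter proofs of both theorems, with the same constants and parameter budgets, by reading each advantage as the outcome of a bet. First, the main theorem becomes a one-line comparison of likelihood ratios, with no decomposition of the loss. Second, the routing theorem follows from a bet at even odds, with no intermediate predictor and no Taylor bound on the logistic loss. Third, the same bet yields the best possible form of the routing bound.

## 1 Introduction

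A model that outputs probabilities already forecasts its own mistakes. Zhang and Hardt (2026) showed that a separate predictor can improve on this forecast only as far as the model itself can be improved. They prove this by splitting the model's loss into a correctness part and a remainder, and they reach routers through a further reduction. How much of this work do the bounds require?

In this paper, we compare two models through the ratio of their probabilities. The starting point is that *multiplying a model by the payoff of a fair bet gives another model* (Shafer, 2021). The expected log payoff is then the loss saved. Each theorem comes down to choosing the bet.

### 1.1 Our Contributions

**One likelihood ratio proves the main theorem.** The predictor's probability for an outcome, divided by the model's, is the payoff of a fair bet. This gives the main theorem of Zhang and Hardt (Theorem 1) in the form

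$$
\boxed{\ \textit{excess predictability}\;=\;\textit{expected log payoff}\;\le\;\textit{suboptimality}+\textit{capacity gain}\ }.
$$

The proof dispenses with their distribution over alternative answers, their two loss decompositions, and the cancellation between them. Their proof is already short, so the saving here is modest. We also arrive at the same improved model. This is unavoidable, since no other model certifies the bound on every population (Proposition 1).

**An even-odds bet proves the routing theorem.** The larger saving concerns their second theorem (Theorem 2). The original proof turns a router into a predictor, expands that predictor's loss around the model's confidence, optimizes against a calibration residual, and then invokes the main theorem. We instead bet a fixed stake wherever the router disagrees with confidence routing. The payoff takes only three values, none of which depends on the confidence level.

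**The same bet gives the sharp bound.** Evaluating those three values exactly strengthens the routing theorem. The resulting inequality is best possible at every escalation rate (Proposition 2).

**Main takeaway.** Both theorems say that one cannot profit much by betting against a model whose loss is near the floor.

## 2 Related Work

**Performance prediction and routing.** Theorems 1 and 2, their setting, and the strategy of comparing a corrected model with the loss floor come from Zhang and Hardt (2026). Theirs are the only earlier proofs we know. Gollakota et al. (2025) relate a loss predictor's advantage over a model's self-estimate to violations of multicalibration. Jitkrittum et al. (2023) study when confidence suffices for deferral. We keep the setting of Zhang and Hardt and shorten the analysis.

**Calibration and loss minimization.** Correcting a detectable bias lowers squared loss (Hébert-Johnson et al., 2018). Błasiok et al. (2024) combine this fact with a comparison of the optimal losses at two network sizes. Błasiok et al. (2023) use smoothness of the logistic loss to relate miscalibration to the gain from a logit correction, much as the original routing proof does. Our routing proof needs no estimate that is uniform over logits.

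**Betting and reweighting.** Rescaling a distribution on the cells of a partition is Jeffrey's rule (Jeffrey, 1965). Expected log payoff, and its maximum at even odds, go back to Kelly (1956). Shafer (2021) calls the product of a bet and a forecast the bet's *implied alternative*. Kelly's growth function also occurs in surrogate risk bounds for the logistic loss (Mao et al., 2024), within the framework of Bartlett et al. (2006). These tools are classical. Our contribution is to apply them to the two theorems.

## 3 Performance Prediction Is a Fair Bet

We describe the bet associated with a predictor and state the main theorem. Appendix A.1 contains the proof.

### 3.1 Problem Definition

Fix a distribution of queries $X$ and answers $Y\in\{0,\dots,K-1\}$. A *model* $f$ assigns probabilities $f(y\mid x)$ and predicts a most likely answer $\hat f(x)$, using a fixed rule for ties. Throughout, write

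$$
z=\mathbf 1\{y=\hat f(x)\},\qquad Z=\mathbf 1\{Y=\hat f(X)\}.
$$

A *performance predictor* $g$ assigns positive probabilities $g(z\mid x)$ to the two values of $z$. The model's *self-confidence* $f_Z(z\mid x)$ is the total probability that $f$ gives to answers with that value of $z$. In nats, the relevant losses are

$$
L_Y(f)=\mathbb E[-\log f(Y\mid X)],\qquad
L_Z(g,f)=\mathbb E[-\log g(Z\mid X)],\qquad
L_Z(f)=\mathbb E[-\log f_Z(Z\mid X)].
$$

The *excess predictability* of $g$ is $L_Z(f)-L_Z(g,f)$.

We always assume $L_Y(f)<\infty$. Since $f_Z(Z\mid X)\ge f(Y\mid X)$, also $L_Z(f)<\infty$. Every difference of losses below is therefore well defined in $[-\infty,\infty)$.

### 3.2 Every Predictor Reweights the Model

Consider the bet that pays $g(z\mid x)/f_Z(z\mid x)$. Multiplying the model by this payoff gives

$$
h(y\mid x)=f(y\mid x)\,\frac{g(z\mid x)}{f_Z(z\mid x)}. \tag{1}
$$

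This is the recalibrated model of Zhang and Hardt, written as a single product. They define it when $f_Z(0\mid x)>0$. At any other query, we set $h(\cdot\mid x)=f(\cdot\mid x)$.

### 3.3 The Loss Floor Caps the Payoff

Let $\mathcal F_P$ and $\mathcal G_Q$ be the models and predictors with at most $P$ and $Q$ parameters. We use the accounting of Zhang and Hardt. Components may be combined, each parameter is charged once, and fixed arithmetic and decision steps are free.

Define the *loss floor* and the *suboptimality* of $f\in\mathcal F_P$ by

$$
L_Y^*(P)=\inf_{f'\in\mathcal F_P}L_Y(f'),\qquad \delta_P(f)=L_Y(f)-L_Y^*(P).
$$

Their scaling-floor assumption says that this infimum is attained. Our statements hold whether or not it is.

**Theorem 1 (Prediction bound; Zhang and Hardt, 2026).** *If $f\in\mathcal F_P$ has finite answer loss $L_Y(f)$ and $g\in\mathcal G_Q$, then*

$$
\boxed{\ L_Z(f)-L_Z(g,f)\le \delta_P(f)+\big[L_Y^*(P)-L_Y^*(P+Q)\big]\ }. \tag{2}
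$$

The bracket is the *capacity gain*. Together, the two terms on the right equal $L_Y(f)-L_Y^*(P+Q)$, the most that a model with $P+Q$ parameters can save over $f$.

**Additional results.** Equality holds in (2) when the answers are drawn from $h$, and $h$ is then the only model that saves this much (Proposition 1, Appendix A.2).

## 4 Routing Is a Bet at Even Odds

A router supplies decisions rather than probabilities, so we use a bet of fixed size. The proof, in Appendix A.3, does not depend on Theorem 1.

### 4.1 Cascading Setup

Let $f\in\mathcal F_P$ be the weak model in a cascade. Its predicted and actual error probabilities are

$$
p(x)=f_Z(0\mid x),\qquad \epsilon(x)=\Pr(Z=0\mid X=x).
$$

A router computes a score $r(x)$ with at most $Q$ further parameters. Given a rate $\rho\in[0,1]$, let $B_r$ indicate the top $\rho$ fraction of queries by $r$. These queries go to the strong model. Confidence routing uses $B_f$, the indicator of the top $\rho$ fraction by $p$.

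Two more conventions come from Zhang and Hardt. Ties are resolved by independent random draws, which cost no parameters and which we include in $X$. The rate $\rho$ specifies both decisions and costs one parameter.

Set

$$
u=B_r-B_f,\qquad A=\mathbb E[u\,\epsilon(X)].
$$

Thus $A$ is the additional mass of weak-model errors that the router captures.

### 4.2 From Bets to Cascade Bounds

Where only the router escalates, stake a fraction $t$ on the model being wrong. Where only confidence routing escalates, stake the same fraction on its being right. At even odds, the payoff is

$$
1+t\,v(x,y),\qquad v(x,y)=u(x)(1-2z)\in\{-1,0,1\}. \tag{3}
$$

The two regions have equal mass, and the model predicts at least as many errors in the second. By the model's own account, the bet is therefore at best fair. Its actual expected profit is $2tA$, so the loss floor limits $A$.

**Theorem 2 (Routing bound; Zhang and Hardt, 2026).** *If $f\in\mathcal F_P$ has finite answer loss, then for every router with at most $Q$ further parameters and every $\rho\in[0,1]$,*

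$$
\boxed{\ \mathbb E[u\,\epsilon(X)]\le\sqrt{\min\{\rho,1-\rho\}\,\big[\delta_P(f)+L_Y^*(P)-L_Y^*(P+Q+2)\big]}\ }. \tag{4}
$$

Reweighting $f$ by (3) and normalizing shifts its error logit by $2u\operatorname{artanh}t$. The resulting models are among those used by Zhang and Hardt, so we ask nothing more of the model class. The benefit of the form (3) is that the normalizer is affine in $p$. Its mean is then controlled by the definition of confidence routing.

**Additional results.** Proposition 2 in Appendix A.4 replaces the square root in (4) by the optimal function.

## 5 Conclusion

Predictors and routers both define bets against a model. The loss floor limits what those bets can earn. For predictors, this gives the main theorem of Zhang and Hardt in one line. For routers, it replaces the reduction to prediction by a calculation with a three-valued payoff.

**Limitations and further directions.** We simplify the analysis of the corrected models, while the models themselves and the parameter accounting are inherited. The argument is specific to log loss. Theorem 2 still concerns only the weak model's errors, and it would be useful to find a bet that accounts for the strong model as well.

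## References

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*. arXiv:2304.09424.

Błasiok, J., Gopalan, P., Hu, L., and Nakkiran, P. (2023). When does optimizing a proper loss yield calibration? *NeurIPS*. arXiv:2305.18764.

Gollakota, A., Gopalan, P., Karan, A., Peale, C., and Wieder, U. (2025). When does a predictor know its own loss? arXiv:2502.20375.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Jeffrey, R. C. (1965). *The Logic of Decision*. McGraw-Hill.

Jitkrittum, W., Gupta, N., Menon, A. K., Narasimhan, H., Rawat, A. S., and Kumar, S. (2023). When does confidence-based cascade deferral suffice? *NeurIPS*.

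Kelly, J. L., Jr. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926.

Mao, A., Mohri, M., and Zhong, Y. (2024). Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625.

Shafer, G. (2021). Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society, Series A*, 184:407–431.

Zhang, G. and Hardt, M. (2026). Predictable performance is suboptimal and what it means for model routing. arXiv:2610.31428.

## A Proofs and Additional Results

### A.1 Proofs for Section 3

*Proof of Theorem 1.* In (1), the answers with a given value of $z$ receive total mass $g(z\mid x)$. Hence $h$ is a model, and it lies in $\mathcal F_{P+Q}$ because it is computed from $f$ and $g$. Therefore

$$
L_Z(f)-L_Z(g,f)
=\mathbb E\log\frac{g(Z\mid X)}{f_Z(Z\mid X)}
=\mathbb E\log\frac{h(Y\mid X)}{f(Y\mid X)}
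\le L_Y(f)-L_Y^*(P+Q). \tag{5}
$$

If queries with $f_Z(0\mid x)=0$ occur, replace the second equality by $\le$. At those queries, finite loss forces $Z=1$ almost surely, so the two ratios are $g(1\mid X)$ and $1$. ∎

### A.2 No Other Model Certifies the Bound

This section explains why our proof and the original must share a construction. Neither theorem relies on it.

**Proposition 1 (Equality and uniqueness).** *Fix $f\in\mathcal F_P$ and $g\in\mathcal G_Q$. Let $X$ have finite support, on which $f_Z(0\mid x)>0$, and draw $Y$ from the model $h$ in (1). Then (2) is an equality. Moreover, any model $h'$ with*

$$
L_Y(f)-L_Y(h')\ge L_Z(f)-L_Z(g,f) \tag{6}
$$

*agrees with $h$ on the support of $X$.*

*Proof of Proposition 1.* The loss $L_Y(f)$ is finite because $h$ vanishes wherever $f$ does. For every model $h'$, Gibbs' inequality gives

$$
L_Y(h')-L_Y(h)=\mathbb E\,\mathrm{KL}\big(h(\cdot\mid X)\,\|\,h'(\cdot\mid X)\big)\ge0,
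$$

with equality only if $h'=h$ on the support. Thus $L_Y^*(P+Q)=L_Y(h)$, and (5) is an equality throughout. By (5), condition (6) says that $L_Y(h')\le L_Y(h)$, which forces $h'=h$ on the support. ∎

### A.3 Proofs for Section 4

Abbreviate $m=\min\{\rho,1-\rho\}$ and $\Delta=L_Y(f)-L_Y^*(P+Q+2)\ge0$. The claim is $A\le\sqrt{m\Delta}$. The routing decisions satisfy

$$
\mathbb E[u]=0,\qquad \mathbb E[u^2]\le 2m,\qquad \mathbb E[up]\le0. \tag{7}
$$

The first holds because the rates are equal. For the second, $\mathbb E[u^2]=2\Pr(B_r=1,B_f=0)\le 2m$. For the third, take expectations in $u(p-\tau)\le0$, where $\tau$ is the threshold used by $B_f$.

*Proof of Theorem 2.* We may assume $A>0$, so $m>0$ by (7). For $t\in[0,1)$, normalize the product of $f$ and the payoff (3):

$$
h_t(y\mid x)=f(y\mid x)\,\frac{1+t\,v(x,y)}{N(x)},\qquad N=1+t\,u\,(2p-1)>0.
$$

This model uses $f$, $r$, $\rho$ and $t$, so it lies in $\mathcal F_{P+Q+2}$. By (7), $\mathbb E\log N\le\mathbb E[N]-1\le0$. Writing $V=v(X,Y)$, we obtain

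$$
\Delta\ \ge\ \mathbb E\log\frac{h_t(Y\mid X)}{f(Y\mid X)}\ \ge\ \mathbb E\log(1+tV). \tag{8}
$$

Take $t=\tanh\lambda$ with $\lambda=A/m$. Since $V\in\{-1,0,1\}$,

$$
1+tV=\frac{e^{\lambda V}}{\cosh(\lambda V)}\ge e^{\lambda V-\lambda^2V^2/2},
$$

where the standard bound $\cosh s\le e^{s^2/2}$ follows termwise from $(2k)!\ge2^kk!$. Finally, (7) gives $\mathbb E[V]=\mathbb E[u(2\epsilon-1)]=2A$ and $\mathbb E[V^2]=\mathbb E[u^2]\le2m$. Hence

$$
\Delta\ge2\lambda A-\lambda^2m=A^2/m. \qquad ∎
$$

### A.4 The Even-Odds Bet Gives the Sharp Bound

Keep the notation of Appendix A.3. For $s\in[0,1]$, with $0\log0=0$, define

$$
\psi(s)=(1+s)\log(1+s)+(1-s)\log(1-s)=\sum_{k\ge1}\frac{s^{2k}}{k(2k-1)}.
$$

This is twice Kelly's optimal growth rate for an even-odds bet won with probability $(1+s)/2$.

**Proposition 2 (Sharp routing bound).** *In the setting of Theorem 2, if $A>0$, then $A\le m$ and*

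$$
m\,\psi(A/m)\le\Delta. \tag{9}
$$

*For every $\rho\in(0,1)$ and $s\in(0,1]$, there are instances with $A=ms$ and with $\Delta$ arbitrarily close to $m\psi(s)$.*

Keeping only the first term of the series recovers Theorem 2. Since $\psi(s)/s^2\to1$ as $s\to0$, the constant in that theorem cannot be improved.

*Proof of Proposition 2.* We first evaluate the bet exactly and then construct the instances.

*Step 1: evaluate the payoff.* Put $d=\mathbb E[u^2]/2\le m$. From $\mathbb E[V^2]=2d$ and $\mathbb E[V]=2A$, we get $\Pr(V=\pm1)=d\pm A$. In particular, $A\le d\le m$. By (8),

$$
\begin{aligned}
\Delta&\ge(d+A)\log(1+t)+(d-A)\log(1-t)\\
&\ge(m+A)\log(1+t)+(m-A)\log(1-t),
\end{aligned}
$$

because $(m-d)\log(1-t^2)\le0$. Letting $t\uparrow A/m$ proves (9).

*Step 2: approach equality.* Take $K=2$ and three queries $x_+,x_-,x_0$, with probabilities $m,m,1-2m$. For $0<\eta<1/8$, let $f(1\mid x)=p(x)$, where

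$$
p(x_-)=\tfrac12-2\eta,\qquad p(x_+)=\tfrac12-3\eta,\qquad
p(x_0)=\begin{cases}\tfrac12-4\eta,&\rho\le\tfrac12,\\[2pt] \tfrac12-\eta,&\rho>\tfrac12.\end{cases}
$$

The model always predicts $0$. Let $r$ equal $p$ with the values at $x_+$ and $x_-$ exchanged. Both are tables with three entries, so we may take $P=Q=3$. At rate $\rho$, we have $u(x_\pm)=\pm1$ and $u(x_0)=0$.

Set $\Pr(Y=1\mid x_\pm)=(1\pm s)/2$ and $\Pr(Y=1\mid x_0)=1/2$. Then $A=ms$. By Gibbs' inequality, every model has loss at least

$$
H(Y\mid X)=\log2-m\psi(s).
$$

As $\eta\to0$, we have $L_Y(f)\to\log2$, so $\limsup\Delta\le m\psi(s)$. Together with (9), this gives $\Delta\to m\psi(s)$. ∎
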